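# Warded Datalog with Finite Bag Semantics: Homomorphism-Preserved Queries Are Unions of Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under bag semantics, a recursive Datalog program may produce infinitely many copies of a tuple. We ask when this can be avoided by choosing another program for the same query. We allow constant-free warded Datalog$^\pm$ with stratified ground negation, over unordered databases. Between strata, we also allow arbitrary operations on multiplicities, such as monus difference and duplicate elimination. We prove that if such a program has finite multiplicities on every database, and its query is preserved under homomorphisms, then the query is a union of conjunctive queries. In particular, no such program computes transitive closure. We also show that warded Datalog$^\pm$ with stratified ground negation and set semantics represents neither monus difference nor minority-based intersection, confirming a conjecture of Bertossi, Gottlob and Pichler.

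**Keywords:** Datalog, Datalog$^\pm$, bag semantics, finiteness, homomorphism preservation

## 1 Introduction

Recursion and duplicates are hard to combine. In the bag semantics of Datalog [14], a tuple has one copy for each derivation tree. The usual program for transitive closure therefore produces infinitely many copies as soon as the input has a cycle. The same happens with UNION ALL recursion in SQL, and the behaviour of bags under recursion has recently been used as an argument against them [4].

Bertossi, Gottlob and Pichler [6] showed that bag semantics can be simulated under set semantics. They translate a program $\Pi$ into a warded Datalog$^\pm$ program $\Pi^+$ that invents a tuple identifier (tid) for each derivation. They also study when multiplicities are finite. Whether this holds on *every* database is the universal finiteness problem of Mumick and Shmueli [15].

These works concern the finiteness of a given program. We ask which *queries* have a universally finite program. Such programs can recurse to unbounded depth. They can follow a linear order present in the data, or one obtained by comparing multiplicities. Given an order, Datalog recursion can be made finite by attaching increasing time stamps to the derived tuples.

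We answer the question for queries preserved under homomorphisms. These include all queries defined by constant-free positive Datalog or existential rules. Such a query has a universally finite program only if it is a union of conjunctive queries (UCQ). This holds even if the program uses warded value invention, stratified ground negation, and arbitrary functions of the multiplicities in lower strata.

The closest earlier result is Rossman's theorem [16] that first-order queries preserved under homomorphisms of finite structures are UCQs, which extends the theorem of Ajtai and Gurevich [2] for Datalog. It is the special case of our result for non-recursive Datalog with negation, and we do not use it. Ten Cate, Dalmau, Kolaitis and Wu [9] proved that, for properties closed under homomorphic equivalence, finitely many homomorphism counts can be replaced by Boolean conjunctive queries. Locality shows that non-recursive languages with aggregation cannot express transitive closure [11]. None of these results allows recursion in the defining language.

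**Structure and main results.** Section 2 fixes the language, and Section 7 lists open questions. Detailed proofs are in the appendix.

- Section 3 states the preservation theorem and shows that it fails without wardedness.
- Section 4 gives the main construction. It replaces any database by a homomorphically equivalent one on which prescribed counting queries take boundedly many values.
- Section 5 shows that universally finite recursion has bounded depth on these databases, and derives the preservation theorem.
- Section 6 treats the conjecture of [6] on monus difference and minority-based intersection.

## 2 Preliminaries

We assume familiarity with Datalog and stratified negation [1]. The input schema is finite and has positive arities. Except in Section 6, programs contain no constants and input databases contain no duplicates. Requiring finiteness only on such inputs makes our theorem stronger.

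### 2.1 Warded Datalog$^\pm$ with Bag Operations

We use *ordinary rules* and *multiplicity rules*:
$$\exists\bar z\,H\leftarrow A_1,\dots,A_k,\neg B_1,\dots,\neg B_l,
\qquad\qquad
H(\bar x)\Leftarrow f\big(B_1(\bar x),\dots,B_l(\bar x)\big).$$
In an ordinary rule, every variable outside $\bar z$ occurs in some $A_i$. In a multiplicity rule, $f:\mathbb N^l\to\mathbb N$ is any function with $f(0,\dots,0)=0$. Examples are the monus $m\ominus n=\max(m-n,0)$, the minority-based intersection $\min(m,n)$, and duplicate elimination $\min(m,1)$.

Programs are stratified. Input predicates form stratum 0 and occur in no head. In each rule, the $B_j$ lie in lower strata than $H$, and the $A_i$ lie in no higher stratum.

The *affected* positions form the least set that contains the positions of existential variables, and the head positions of variables whose positive body occurrences are all affected. A variable is *harmless* if it has an unaffected positive body occurrence. Harmless variables only take constants as values. Negation is *ground* if negated atoms contain only harmless variables. Stratified sets of ordinary rules with ground negation form Datalog$^{\pm,\neg sg}$.

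A rule is *warded* [3] if its non-harmless universal head variables, if any, occur in one positive body atom, the *ward*, that shares only harmless variables with the rest of the body. If there are no such variables, we take a dummy ward $\top$. The other positive body atoms are the *side atoms*. Thus side atoms share only harmless variables with the ward, the head and the negated atoms.

A *bag program* is a finite stratified set of multiplicity rules and warded ordinary rules with ground negation. Its *derivations* over a database are defined stratum by stratum.

1. Each database fact is a *leaf*. For each tuple $\bar c$ of constants, a multiplicity rule supplies $f(m_1,\dots,m_l)$ distinct leaves with atom $H(\bar c)$, where $m_j$ is the multiplicity of $B_j(\bar c)$.
2. Let $\rho$ be an ordinary rule and $t_1,\dots,t_k$ derivations. Suppose that $\theta$ maps each $A_i$ to the atom of $t_i$, and that no $\theta(B_j)$ has a derivation. Then $t=\rho(t_1,\dots,t_k)$ is a derivation. Its atom is $\theta(H)$, with each existential variable $z$ replaced by a null $\bot_{t,z}$.

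The *multiplicity* of a ground (null-free) atom is its number of derivations. Without multiplicity rules, this is the program-based bag semantics of [6], with $t$ serving as the tid.

**Definition 1.** A program is *universally finite* if, on every database and in every stratum, all ground atoms have finite multiplicity. It *computes* the query that returns the tuples of constants with positive multiplicity in a designated goal predicate. □

**Example 2.** Consider the rules
$$D_1(x,y)\leftarrow E(x,y),E(x,w);\quad D_2(x,y)\leftarrow E(x,y),E(y,w);\quad U(x,y)\Leftarrow D_2(x,y)\ominus D_1(x,y);$$
$$R(x,y)\leftarrow U(x,y);\quad R(x,z)\leftarrow R(x,y),U(y,z).$$
The out-degree increases along every $U$-edge. Hence the program is universally finite, although its derivations have unbounded height. □

### 2.2 Patterns and Counting Functions

A *structure* is a database together with a finite nonempty domain containing its constants. Programs see only the facts. A *homomorphism* is a map of domains that preserves facts; it may move constants. A query $Q$ is *preserved under homomorphisms* if $\bar a\in Q(\mathbf A)$ implies $h(\bar a)\in Q(\mathbf B)$ for every homomorphism $h:\mathbf A\to\mathbf B$.

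A *pattern* $\delta$ is a finite set of input atoms whose variables are divided into *parameters*, *counted* variables and *hidden* variables. The first two kinds are *visible*, and need not occur in an atom. The number $\#\delta(\bar a)$ counts the assignments of the counted variables that satisfy $\delta$, with the parameters set to $\bar a$ and the hidden variables existentially quantified.

A *test* is a Boolean combination of equalities and patterns without counted variables. We identify it with its 0/1 indicator. A *counting function* is a polynomial over $\mathbb Q$ in tests and functions $\#\delta$. Counting functions form a ring $\mathcal R$. It is closed under summation over a variable: products of pattern counts are pattern counts, and equalities can be eliminated by substitution.

A pattern is *connected* if it has a counted variable, each parameter occurs in an atom, each atom contains a non-parameter, and the non-parameters are connected through atoms. Every $\#\delta$ is a product of tests and counts of connected patterns.

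The *$n$-type* of a tuple records its equalities and the patterns it satisfies that have no counted variables and at most $n$ hidden ones. There are finitely many $n$-types of each length. An *$n$-embedding* is a map that preserves the $n$-types of all tuples.

## 3 Expressive Power of Finite Bag Semantics

Our main result is proved at the end of Section 5.

**Theorem 3.** *A query preserved under homomorphisms is computed by a universally finite bag program if and only if it is a UCQ.*

**Corollary 4.** *Let $Q$ be a constant-free positive Datalog query that is not equivalent to a UCQ, such as transitive closure. No universally finite bag program computes $Q$. In particular, for every constant-free stratified Datalog program $\Pi$ that computes $Q$ under set semantics, the chase of $\Pi^+$ is infinite on some database.*

Multiplicity rules must be stratified for this to hold, since duplicate elimination inside a recursion restores set semantics. Wardedness is also needed.

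**Example 5.** Let $V$ contain the vertices of a graph $E$, and let $\mathit{Eq}(x,x)\leftarrow V(x)$. The following rules use nulls as names of paths:
$$\begin{aligned}
&\exists p\,\mathit{Start}(p,x)\leftarrow V(x);\qquad \mathit{Path}(p,x,x)\leftarrow \mathit{Start}(p,x);\\
&\mathit{Free}(p,w)\leftarrow \mathit{Start}(p,x),V(w);\\
&\exists q\,\mathit{Ext}(q,p,x,z)\leftarrow \mathit{Path}(p,x,y),E(y,z),\mathit{Free}(p,z);\\
&\mathit{Path}(q,x,z)\leftarrow \mathit{Ext}(q,p,x,z);\qquad \mathit{Reach}(x,z)\leftarrow \mathit{Ext}(q,p,x,z);\\
&\mathit{Free}(q,w)\leftarrow \mathit{Ext}(q,p,x,z),\mathit{Free}(p,w),\neg\mathit{Eq}(z,w).
\end{aligned}$$
Each extension uses up a free vertex, so the program is universally finite. It has ground negation and computes transitive closure. The joins on $p$ violate wardedness. (See [7] for the full power of terminating existential rules under set semantics.) □

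## 4 Equalizing Multiplicities

Example 2 shows that counts can order the data. We remove this possibility by padding a structure until the relevant counts depend only on types. The padding is arranged in layers of freely attached pieces, in the spirit of the finite saturation in [16]. The difficulty is that the counts must be exact, also at the elements we add.

A *piece* $P$ is a finite set of atoms over *base* variables and *inner* variables, in which every atom contains an inner variable. Each inner variable has a *weight* $wT^j$, where $w\ge1$ and $j\ge 0$ are integers and $T$ is a positive integer parameter. The piece *fits* at a tuple $\bar b$ of distinct elements of $\mathbf X$ if mapping its base to $\bar b$ extends to a homomorphism into $\mathbf X$.

**Definition 6.** A *layer* $S$ consists of an integer $L\ge1$ and finitely many pieces $P$, each with a test $\tau_P$ and an integer-valued function $N_P\in\mathcal R[T]$ of its base. Where $\tau_P$ fails, $N_P=0$. Where it holds, $P$ fits and $N_P\to\infty$ as $T\to\infty$.

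Let $T$ make all $N_P$ nonnegative on $\mathbf X$. The *skeleton* over $\mathbf X$ is obtained by attaching $N_P(\bar b)$ copies of $P$ at every $\bar b$, each with fresh inner vertices. Elements of $\mathbf X$ have weight $L$. The structure $S_T(\mathbf X)$ replaces each vertex of the skeleton by as many *twins* as its weight. A fact holds of twins exactly when it holds of their vertices. □

**Example 7.** Take $L=1$ and the piece $E(x,y)$, with base $x$ and weight 1. Attach $T-\deg(b)$ copies at each vertex $b$ of positive out-degree. All out-degrees become $0$ or $T$. The number of vertices reachable in two steps is still uncontrolled. □

We name the twins of $x\in\mathbf X$ by terms $\iota(x,i)$. The twins of the inner vertex $y$ of copy number $\nu$ of $P$ at $\bar b$ are the terms $y(P(\bar b,\nu),i)$. Each copy *folds* into $\mathbf X$, because it fits. Hence the homomorphism $x\mapsto\iota(x,1)$ has a homomorphic left inverse.

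A *construction* $F$ is a composition of finitely many layers. Its parameters $\bar T=T_1,\dots,T_d$ are listed in order of application. A statement holds *for almost all $\bar T$* if it holds for all sufficiently large $T_1$, all sufficiently large $T_2$ depending on $T_1$, and so on. This notion is closed under finite conjunctions, and $F_{\bar T}(\mathbf A)$ is defined for almost all $\bar T$.

The elements of $F_{\bar T}(\mathbf A)$ are nested terms. The *support* of a tuple is the list of elements of $\mathbf A$ occurring in it. Its *shape* is obtained by erasing these elements and all indices $i,\nu$, while recording which subterms are equal. There are finitely many shapes of each length, independently of $\mathbf A$ and $\bar T$.

A function $\varphi$ *pulls back* along $F$ to expressions $\varphi^s$, one for each shape $s$, if
$$\varphi(\bar c)\text{ in }F_{\bar T}(\mathbf A)\quad=\quad\varphi^s(\bar a)\text{ in }\mathbf A$$
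whenever $\bar c$ has shape $s$ and support $\bar a$. We say that $F$ *equalizes* $\varphi$ if all $\varphi^s$ can be chosen as polynomials in $\bar T$ and tests.

**Lemma 8.** *Along every construction, tests pull back to tests, and counting functions pull back to elements of $\mathcal R[\bar T]$.*

To measure progress, divide the atoms of a pattern into *blocks*, the classes connected through shared hidden variables. The *level* of a block is the pair (number of atoms, number of hidden variables), ordered lexicographically. Blocks of the lowest level $(1,0)$ are *plain*. The *profile* of a pattern is the multiset of the levels of its non-plain blocks. Profiles are compared at the highest level at which they differ. This is a well-order.

**Lemma 9.** *Let $\Delta$ be a finite set of connected patterns with largest profile $\kappa$. There is a layer along which each $\#\delta$, $\delta\in\Delta$, pulls back to polynomials in $T$, tests, and counts of connected patterns of profile below $\kappa$.*

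*Proof Idea.* A block with a visible variable inside a piece reduces to blocks with fewer atoms. So the main task is to cancel the matches whose non-plain blocks stay in $\mathbf X$. We do this with signed combinations of pieces that patterns of smaller profile cannot detect. A large supply of additional copies makes all numbers positive. □

**Theorem 10.** *For every construction $F$ and finite set $\Phi\subseteq\mathcal R$, there is a construction $F'$ such that $F\circ F'$ equalizes every member of $\Phi$.*

*Proof.* By Lemma 8, the pull-backs of $\Phi$ along $F$ are polynomials in $\bar T$, tests, and the counts of finitely many connected patterns. Apply Lemma 9 to these patterns, insert the resulting layer before all previous ones, and repeat. Tests remain tests, and the largest profile decreases. After finitely many rounds no connected pattern remains. □

## 5 Finiteness and Boundedness

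On an equalized structure, a long derivation must repeat a type. We turn this repetition into a cycle in another finite structure. The tool is an elementary relative of the Herwig–Lascar extension theorem [12].

**Lemma 11.** *Let $\bar a$ and $\bar b$ have the same $n$-type in $\mathbf A$. There are a finite structure $\mathbf B$ and a periodic sequence of $n$-embeddings $h_j:\mathbf A\to\mathbf B$ with $h_j(\bar b)=h_{j+1}(\bar a)$ for all $j$.*

Fix a universally finite bag program $\Pi$.

**Definition 12.** A construction $F$ *controls stratum $i$* through a finite set $\Phi\subseteq\mathcal R$ if the following holds. For each predicate $R$ of stratum at most $i$, there are coefficients $\alpha_{R,\varphi}(\bar T)\in\mathbb Q$ such that, for every $\mathbf A$ and almost all $\bar T$, the multiplicities of $R$ over $F_{\bar T}(\mathbf A)$ are given by $\sum_{\varphi\in\Phi}\alpha_{R,\varphi}(\bar T)\,\varphi$. The coefficients may depend arbitrarily on $\bar T$, but not on $\mathbf A$. □

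**Lemma 13.** *Suppose that $F$ controls stratum $i$ through $\Phi$ and equalizes $\Phi$. Then:*

1. *There is a number $H$ such that, for every $\mathbf A$ and almost all $\bar T$, all derivations of ground atoms of stratum $i+1$ over $F_{\bar T}(\mathbf A)$ have height at most $H$.*
2. *$F$ controls stratum $i+1$ through some finite set.*

*Proof Idea.* By wardedness, derivations can be built in steps that involve boundedly many constants. If a type repeats along these steps, Lemma 11 lets us repeat the intervening part arbitrarily often over $F_{\bar T}(\mathbf B)$. This contradicts finiteness. For (2), the lower multiplicities take boundedly many values, so every function of them is a polynomial of bounded degree. □

*Proof of Theorem 3.* Every UCQ has a non-recursive program. Conversely, let $\Pi$ compute a query $Q$ preserved under homomorphisms.

The construction with no layers controls stratum 0. If $F$ controls a stratum through $\Phi$, then so does every $F\circ F'$. By alternating Theorem 10 and Lemma 13, we obtain an $F$ that controls the last stratum through a set that it also equalizes.

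Let $\iota:\mathbf A\to F_{\bar T}(\mathbf A)$ choose the first twin in every layer. It is a homomorphism with a homomorphic left inverse. Hence $\bar a\in Q(\mathbf A)$ exactly when $\iota(\bar a)$ has positive goal multiplicity. For some fixed $n$ and almost all $\bar T$, this multiplicity depends only on $\bar T$ and the $n$-type of $\bar a$. Any two structures admit a common such $\bar T$. So membership in $Q$ depends only on the $n$-type.

For each $n$-type of an answer $\bar a\in Q(\mathbf A)$, let $(\mathbf C,\bar c)$ be the canonical structure of the conjunction of the patterns and equalities that it records as true. It maps homomorphically to $(\mathbf A,\bar a)$, and therefore has the same $n$-type. Thus $\bar c\in Q(\mathbf C)$. By preservation, the conjunctive query of $(\mathbf C,\bar c)$ is contained in $Q$. These finitely many queries cover all answers. □

## 6 Multiset Relational Algebra (MRA)

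In [6], MRA with all-or-nothing difference is represented in warded Datalog$^{\pm,\neg sg}$ under set semantics. The monus difference $\ominus$ and the minority-based intersection $\cap_{mb}$ are shown to be inexpressible in stratified Datalog, and are conjectured to be inexpressible in Datalog$^{\pm,\neg sg}$.

Let $\Sigma$ be any Datalog$^{\pm,\neg sg}$ program, possibly with constants, evaluated by the oblivious chase. Its input consists of two bags $R_1,R_2$, with a distinct tid on every copy of a tuple. We say that $\Sigma$ *represents* a bag operation if, for each $\bar a$, the number of terms $t$ with $\mathit{Ans}(t;\bar a)$ in the chase is the multiplicity of $\bar a$ in the result.

In [6], tids are nulls, and negated atoms are meant to contain no nulls. We call input tids *opaque* if their positions count as affected, so that negation never sees them. We also consider the more liberal convention that treats them as constants.

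**Theorem 14.**

1. *Under either convention, no Datalog$^{\pm,\neg sg}$ program represents $\ominus$.*
2. *A Datalog$^{\pm,\neg sg}$ program does not represent $\cap_{mb}$ if the tids are opaque, or if it is warded, or if all its answers carry input tids.*

*Proof Idea.* Once both bags are large, ground negation no longer reacts to further copies, and the chase grows monotonically. This excludes $\ominus$. For $\cap_{mb}$, symmetry forces the answer terms to contain no input tid. Under the stated conditions, any such term already appears on an input of fixed size. □

## 7 Conclusions and Future Work

Bag semantics can be simulated under set semantics [6]. We have shown that universally finite bag programs cannot provide a converse. Among the queries preserved under homomorphisms, they compute only those that need no recursion.

The theorem does not cover recursion with numeric counters, or with stored paths as in Example 5. We leave open whether it extends to terminating recursion through negation. Our proof also gives no useful bound on the size of the UCQ, and the true growth rate remains to be determined.

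## References

1. S. Abiteboul, R. Hull, V. Vianu. *Foundations of Databases*. Addison-Wesley, 1995.
2. M. Ajtai, Y. Gurevich. Datalog vs first-order logic. *JCSS* 49, 1994.
3. M. Arenas, G. Gottlob, A. Pieris. Expressive languages for querying the semantic web. *PODS*, 2014.
4. M. Aref, L. Libkin, W. Martens. Time to move on: Querying without nulls and bags. arXiv:2608.10863, 2026.
5. G. Berger, G. Gottlob, A. Pieris, E. Sallinger. The space-efficient core of Vadalog. *PODS*, 2019.
6. L. Bertossi, G. Gottlob, R. Pichler. Datalog: Bag semantics via set semantics. *ICDT*, 2019.
7. C. Bourgaux, D. Carral, M. Krötzsch, S. Rudolph, M. Thomazo. Capturing homomorphism-closed decidable queries with existential rules. *KR*, 2021.
8. J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
9. B. ten Cate, V. Dalmau, P. Kolaitis, W.-L. Wu. When do homomorphism counts help in query algorithms? *ICDT*, 2024.
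10. H. Chen, S. Mengel. Counting answers to existential positive queries: A complexity classification. *PODS*, 2016.
11. L. Hella, L. Libkin, J. Nurmonen, L. Wong. Logics with aggregate operators. *JACM* 48, 2001.
12. B. Herwig, D. Lascar. Extending partial automorphisms and the profinite topology on free groups. *Trans. AMS* 352, 2000.
13. L. Lovász. Operations with structures. *Acta Math. Acad. Sci. Hungar.* 18, 1967.
14. I. S. Mumick, H. Pirahesh, R. Ramakrishnan. The magic of duplicates and aggregates. *VLDB*, 1990.
15. I. S. Mumick, O. Shmueli. Universal finiteness and satisfiability. *PODS*, 1994.
16. B. Rossman. Homomorphism preservation theorems. *JACM* 55, 2008.

## A Proofs for Section 4

Write $W_\delta$ for the count of $\delta$ in the skeleton, where an assignment contributes the product of the weights of the values of its counted variables. This equals $\#\delta$ in $S_T(\mathbf X)$.

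The *size* of a pattern is its number of blocks plus its number of counted variables. Write $\delta'\preceq\delta$ if $\delta'$ has at most as many counted variables as $\delta$, and has either a smaller profile, or the same profile and at most as many blocks. This relation is transitive. Identifying visible variables of $\delta$ gives a pattern $\preceq\delta$.

We use two observations about attached copies.

**Folding.** A copy that fits does not affect a block whose visible variables avoid its inner vertices.

**Rewriting.** Attach some copies to a structure $\mathbf Z$. Send at least one visible variable of a block $\beta$ to a specified inner vertex of these copies, and each of the others to a specified inner vertex or into $\mathbf Z$. Then the truth of $\beta$ is expressed in $\mathbf Z$ by a UCQ about the remaining variables and the attachment tuples. Each disjunct has fewer relational atoms than $\beta$, and each of its equalities involves an attachment element.

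To see this, decide for each hidden variable whether it lies in $\mathbf Z$, and otherwise at which inner vertex. An atom that meets an inner vertex must be an atom of that copy, which is a condition on equalities with attachment elements. The other atoms must hold in $\mathbf Z$.

By inclusion–exclusion, the indicator of this UCQ is an integer combination of conjunctions of its disjuncts. Hence rewriting a non-plain block lowers the profile, and rewriting a plain block removes it.

**Lemma 15.** *Fix a layer, a pattern $\delta$ and a shape. At tuples of that shape, $W_\delta$ is a fixed $\mathbb Z[T]$-linear combination of values $W_{\delta'}(\bar a')$, where $\delta'\preceq\delta$ and $\bar a'$ consists of distinct elements of the support.*

*Proof.* Let $\mathbf Z$ be the skeleton without the copies that contain a parameter as an inner vertex. Split $W_\delta$ according to which counted variables go to which inner vertices of these copies, and apply folding and rewriting. A counted variable equated with an attachment element contributes $L$ and becomes a parameter. The shape decides equalities between parameters. We obtain the required combination, except that its counts are taken in $\mathbf Z$.

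Now apply the same splitting to a pattern $\delta'$ with parameters in $\mathbf X$. Its count in the skeleton equals its count in $\mathbf Z$, plus a combination of counts in $\mathbf Z$ of patterns $\preceq\delta'$ with fewer counted variables. Induction on the number of counted variables therefore expresses counts in $\mathbf Z$ through counts in the skeleton. □

**Expansion.** Let the parameters of $\delta$ lie in $\mathbf X$. An assignment leaves some counted variables in $\mathbf X$ and divides the others into *groups*, one for each copy used. By folding, unused copies do not matter. Different groups use different copies, and we remove this restriction by Möbius inversion over the partitions of the groups into *clusters*. Then $W_\delta$ is a fixed integer combination of sums, taken over the following choices.

- Each cluster chooses a piece $P$ and a tuple $\bar b$, and contributes the factor $N_P(\bar b)$. Each of its groups receives a separate copy of $P$ at $\bar b$.
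- Each counted variable is placed in $\mathbf X$, or at an inner vertex of its group's copy, and contributes the weight of that place.

The last factor of a summand is the truth value of $\delta$ in $\mathbf X$ with these copies attached. Sums with a single group have coefficient 1.

*Proof of Lemma 8.* It suffices to treat one layer. Tests pull back to tests by folding and rewriting. For pattern counts, apply Lemma 15 and expand. Once the pieces and inner vertices are fixed, the truth value is a test on $\mathbf X$. The remaining sum over elements of $\mathbf X$ lies in $\mathcal R[T]$. □

*Proof of Lemma 9.* The proof combines inclusion–exclusion over subpatterns, as in [13] and the parity gadgets of [8], with interpolation over numbers of twins, as in [10].

Let $v$ bound the sizes in $\Delta$. Let $\Gamma$ contain one representative of each isomorphism class of connected patterns of profile $\kappa$ and size at most $v$. This set is finite. By Lemma 15 and factorization, it suffices to express $W_\delta(\bar a)$ in the required form in the following case: $\bar a$ consists of distinct elements of $\mathbf X$, $\delta$ is connected with at most $v$ counted variables, and either $\delta\in\Gamma$ or its profile is below $\kappa$.

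**Step 1: The pieces.** For a block $\beta$, let $\partial\beta$ contain, for each atom $\alpha\in\beta$, a copy of $\beta\setminus\{\alpha\}$ with fresh hidden variables. Then $\beta$ implies $\partial\beta$, whose blocks have fewer atoms than $\beta$.

For $\gamma\in\Gamma$ and a set $J$ of its blocks, let $P_{\gamma,J}$ consist of the blocks in $J$ together with $\partial\beta$ for every block $\beta$ of $\gamma$. Its base is the parameter tuple of $\gamma$. Its inner variables are the counted variables of $\gamma$ and the *auxiliary* variables, namely all hidden variables of $\gamma$ and of the $\partial\beta$. The set of variables does not depend on $J$.

Call $\bar b$ *admissible* for $\gamma$ if its entries are distinct and $\#\gamma(\bar b)>0$ in $\mathbf X$. Then every $P_{\gamma,J}$ fits at $\bar b$.

Call a block $\beta$ *redundant* at an admissible $\bar b$ if it still holds, at its own visible variables, when $P_{\gamma,J}$ is attached at $\bar b$ with $J$ containing all blocks except $\beta$. Plain blocks are never redundant. Call $\bar b$ *good* if it is admissible and no block is redundant. By rewriting, all these conditions are tests.

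If $\beta$ is redundant at $\bar b$, then
$$W_\gamma(\bar b)=W_{(\gamma\setminus\beta)\cup\partial\beta}(\bar b).\tag{1}$$
Indeed, an assignment counted on the right extends to a homomorphism from $\mathbf X\cup P_{\gamma,J}$ into the skeleton that fixes $\mathbf X$. It therefore satisfies $\beta$. The converse is immediate. The pattern on the right has profile below $\kappa$.

**Step 2: Weights and numbers of copies.** Choose $e$ such that $e\ge r(p+1)$ for each $\gamma\in\Gamma$, where $r$ and $p$ are its numbers of counted variables and parameters. Put $d_\gamma=r(e-p)$.

For every $0\le j\le d_\gamma$, fix exponents in $\{0,\dots,e-p\}$ for the counted variables of $\gamma$, with sum $j$. For $1\le w\le v+1$, the piece $(\gamma,J,j,w)$ is $P_{\gamma,J}$ with these powers of $T$ as the weights of its counted variables, and weight $w$ on every auxiliary variable. The integers $\lambda_w=(-1)^{w-1}\binom{v+1}{w}$ satisfy
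$$\sum_w\lambda_w=1,\qquad\sum_w\lambda_w w^i=0\quad(1\le i\le v).\tag{2}$$

Let $\mathrm{aut}(\gamma)$ be the number of permutations of the visible variables induced by automorphisms of $\gamma$. Automorphisms preserve the three kinds of variables, but may permute parameters. Put $u=\prod_{\gamma\in\Gamma}\mathrm{aut}(\gamma)$ and $L=u^v$.

The test of the piece $(\gamma,J,j,w)$ is admissibility for $\gamma$. With $\bar J$ denoting the set of blocks outside $J$, its number of copies is
$$N(\bar b)=L\,T\,\mathrm{reg}_\gamma(\bar b)+(-1)^{|\bar J|}\,\lambda_w\,g_{\gamma,j}(\bar b).\tag{3}$$
Here $\mathrm{reg}_\gamma$ vanishes at inadmissible tuples. At admissible tuples it equals 1 if $\kappa=\emptyset$. If $\kappa\ne\emptyset$, it equals the count of $\gamma$ with all hidden variables made counted. In that case $\mathrm{reg}_\gamma$ is expressible using only equalities and plain blocks.

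We will choose integer-valued functions $g_{\gamma,j}\in\mathcal R$ that vanish outside good tuples and are invariant under automorphisms of $\gamma$. Any such choice defines a layer, since $g_{\gamma,j}$ does not involve $T$. In the expansion, we call a cluster *regular* or *correcting* according to which term of (3) it takes.

**Step 3: What a correction can affect.** Consider a correcting cluster that has chosen $\gamma$, $j$ and a good tuple $\bar b$. Fix the choices of all other clusters and the placement of all variables, and sum over this cluster's $J$ and $w$.

*Claim. If this sum is nonzero, then:*

- *(a) $\delta$ has profile $\kappa$;*
- *(b) the visible variables of each non-plain block of $\delta$ lie in a single copy of this cluster, including its base;*
- *(c) the size of $\gamma$ is at most that of $\delta$. If the sizes are equal, there is just one group, and the placement extends to an isomorphism of $\delta$ onto $\gamma$.*

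By (2), no counted variable is placed at an auxiliary vertex of the cluster. Since the alternating sum over $J$ is nonzero, each block $\beta$ of $\gamma$ *influences* some block $\beta'$ of $\delta$. This means that, for some $J$, adding $\beta$ to $J$ changes $\beta'$ from false to true.

In that situation, a witness for $\beta'$ covers all atoms of $\beta$ in some copy. Otherwise we could move it into $\partial\beta$ in every copy, without moving a visible variable. Hence $\beta'$ has at least as many atoms and hidden variables as $\beta$.

If their levels are equal, the witness is bijective on atoms and on hidden variables. Under the placement, $\beta'$ is then the block $\beta$ of that copy, and we call $\beta'$ *exact*. By goodness and folding, an exact block is true precisely when $\beta\in J$. So no other block influences it.

Now descend through the non-plain levels. Suppose that above level $\ell$ the two patterns have equally many blocks at each level, and that all those of $\delta$ are exact. Since the profile of $\delta$ is at most $\kappa$, it has at most as many blocks of level $\ell$ as $\gamma$. A block of $\gamma$ of level $\ell$ cannot influence a higher block, so it needs its own exact block of level $\ell$. Thus the numbers agree at level $\ell$, and all these blocks are exact. This proves (a) and (b).

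For the same reason, every plain block of $\gamma$ has its own exact block in $\delta$. So $\delta$ has at least as many blocks as $\gamma$. Moreover, every counted variable of $\gamma$ receives a counted variable of $\delta$ in some copy. (If $\gamma$ has no atoms, this holds because the cluster is nonempty.) This gives the size inequality.

In case of equality, both correspondences are bijections. Connectedness puts all variables into one copy. The parameters also correspond bijectively, because their values are distinct and each occurs in an atom. This proves the claim.

**Step 4: Choosing the corrections.** We define $g_{\delta,j}$ for $\delta\in\Gamma$ by induction on size. Let $\delta$ have $r$ counted variables and $p$ parameters. In the expansion of $W_\delta(\bar a)$, let $E_\delta$ collect the summands that have only regular clusters and satisfy the following condition.

- If $\kappa\ne\emptyset$: some counted variable of a non-plain block lies outside $\mathbf X$.
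- If $\kappa=\emptyset$: all counted variables lie in one copy, attached at a permutation of $\bar a$.

Let $U_\delta$ collect all other summands whose correcting clusters, if any, use only patterns of smaller size than $\delta$. Then $U_\delta\in\mathcal R[T]$ is already defined, and it is invariant under automorphisms of $\delta$. By the claim, the remaining summands cancel except for the isomorphisms. Thus, for good $\bar a$,
$$W_\delta(\bar a)=E_\delta(\bar a)+U_\delta(\bar a)+\mathrm{aut}(\delta)\sum_{j=0}^{d_\delta}g_{\delta,j}(\bar a)\,T^j.\tag{4}$$

We check that $U_\delta(\bar a)$ has degree at most $d_\delta$. If some counted variable lies in $\mathbf X$, a summand has degree at most $(r-1)(e+1)\le d_\delta$.

Suppose that no counted variable lies in $\mathbf X$. If $\kappa\ne\emptyset$, there is a correcting cluster, and after cancellation we may assume (b). A true plain block always lies within one copy. So for every $\kappa$, connectedness puts all counted variables into one copy, whose base $\bar b$ contains $\bar a$. If its cluster is correcting, the degree is at most $r(e-|\bar b|)\le d_\delta$. If it is regular, then $\kappa=\emptyset$ and $|\bar b|>p$, and the degree is at most $1+r(e-p-1)\le d_\delta$.

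At good tuples, define $g_{\delta,j}$ as the coefficient of $T^j$ in $-U_\delta/\mathrm{aut}(\delta)$. Elsewhere let it be 0. This is an invariant counting function. Each summand of $U_\delta$ contains a factor $L$ or an earlier correction, and its other factors lie in $\mathbb Z[T]$. By induction, the corrections of size $s$ are multiples of $L/u^s$, and hence integers.

**Step 5: The pull-back.** If $\delta$ has profile below $\kappa$, then by (a) only regular clusters contribute. Their factors add only plain blocks, and rewriting does not raise the profile. So $W_\delta$ has the required form.

Let $\delta\in\Gamma$. If $\bar a$ is inadmissible, then $W_\delta(\bar a)=0$ by folding. If a block is redundant, (1) reduces us to the previous case. If $\bar a$ is good, (4) gives $W_\delta(\bar a)=E_\delta(\bar a)$. For $\kappa\neq\emptyset$, each summand of $E_\delta$ rewrites a non-plain block, so only smaller profiles remain. For $\kappa=\emptyset$, $E_\delta$ is a polynomial in $T$ and tests. The distinction between these cases is itself made by tests. □

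## B Proofs for Section 5

*Proof of Lemma 11.* Take copies $\mathbf A_j$ of $\mathbf A$, for $j\in\mathbb Z$, and identify $\bar b$ in $\mathbf A_j$ with $\bar a$ in $\mathbf A_{j+1}$. The map $\bar a\mapsto\bar b$ is a partial injection, so each copy injects into the union. Elements on cycles of this map give *permanent* elements, which lie in all copies. Every other element lies in at most $|A|$ consecutive copies.

Each copy is $n$-embedded in the union. Consider a witness, with at most $n$ hidden variables, for a pattern with parameters in $\mathbf A_0$. Assign each of its atoms to a copy in which it holds, and suppose that the last copy used is $\mathbf A_j$ with $j>0$. The atoms assigned to $\mathbf A_j$ form a pattern over $\bar a$, whose other variables are hidden and occur in no other atom. This pattern also holds of $\bar b$ in $\mathbf A_{j-1}$, so we can move it there. Negative indices are symmetric. Eventually the witness lies in $\mathbf A_0$.

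Let $m>|A|(|A|+n)+1$ be a multiple of $|A|!$. Shifting by $m$ fixes the permanent elements. Let $\mathbf B$ be the quotient by this shift. Each copy still injects into $\mathbf B$.

A witness as above in $\mathbf B$ involves at most $|A|+n$ elements. So some copy $\mathbf A_j$, $0<j<m$, contains none of its non-permanent elements. The witness then lifts to $\mathbf A_{j-m+1}\cup\dots\cup\mathbf A_j$, and can be moved into $\mathbf A_0$. By symmetry, all maps $h_j:\mathbf A\cong\mathbf A_j\to\mathbf B$ are $n$-embeddings. □

For an $n$-embedding $h:\mathbf A\to\mathbf B$, write $\bar c\sim_h\bar c^*$ if the tuples $\bar c$ in $F_{\bar T}(\mathbf A)$ and $\bar c^*$ in $F_{\bar T}(\mathbf B)$ have the same shape and $h$ maps the first support to the second. This relation passes to subtuples.

**Lemma 16.** *Given $F$ and $k$, the following holds for all sufficiently large $n$, every $n$-embedding $h$, and almost all $\bar T$. If $\bar c\sim_h\bar c^*$ and $|\bar c\bar d|\le k$, then $\bar c\bar d\sim_h\bar c^*\bar d^*$ for some $\bar d^*$.*

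*Proof.* Pull back the finitely many tests $\tau_P$ of $F$ by Lemma 8, and let $n$ bound the numbers of hidden variables in the results. Translate the subterms of $\bar d$ that do not occur in $\bar c$, innermost first. Use $h$ on elements of $\mathbf A$.

For a subterm $P(\bar b,\nu)$, the test $\tau_P$ holds of $\bar b$, and hence of its translation. For almost all $\bar T$, there are more copies there than subterms in a $k$-tuple, so we can take an unused copy number. Twin indices have the same range in both structures, so an unused one is available whenever it is needed. □

We next decompose warded derivations. The decomposition is a forward version of the proof-tree techniques of [3, 5, 6], arranged to keep track of the size of derivations.

Let $k_0\ge1$ bound the body lengths in $\Pi$. An *item* is a list of at most $k_0$ entries, each an atom or $\top$, taken up to renaming of nulls. Lists with only $\top$ entries, including the empty list, are axioms. A *certificate* is a tree built from axioms by the following steps, where $M$ is a nonempty set of positions.

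- **Leaf step.** If $I$ has $\top$ at all positions in $M$, replace these entries by one ground atom that has a leaf.
- **Rule step.** Take items $I,I'$ with disjoint nulls, an ordinary rule $\rho$, and a substitution $\theta$ that maps harmless variables to constants. Suppose that $I$ has the image of the ward at all positions in $M$, that $I'$ is the image of the list of side atoms, and that the negated atoms have no derivations under $\theta$. Replace the entries of $I$ in $M$ by the image of the head, using the same fresh nulls at all these positions.

**Lemma 17.** *If a ground atom has a certificate with $s$ steps, it has a derivation with at least $s$ nodes. If it has a derivation of height $s$, it has a certificate with at least $s$ steps.*

*Proof.* Give $\top$ a derivation with no nodes.

For the first statement, we show by induction that a certified item, after a substitution for its nulls, is the list of atoms of derivations with at least $s$ nodes in total. Leaf steps are immediate. In a rule step, the derivations at the positions in $M$ have the same atom. Apply $\rho$ to a largest one and to the derivations for $I'$, and put the result at all positions in $M$. The new total exceeds the sum of the two previous totals.

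For the second statement, we certify the list of atoms of any derivations $t_1,\dots,t_m$ with $m\le k_0$, using at least as many steps as their greatest height. We use induction on their total size. Let $t$ be a largest one, and let $M$ be the set of positions holding $t$. If $t$ is a leaf, use a leaf step.

Otherwise, obtain $I$ by replacing $t$ with its ward derivation, and let $I'$ be the list of its side derivations. Both lists are smaller. Their nulls may be renamed apart, because side atoms share only harmless variables with the rest of the rule. A null $\bot_{t,z}$ occurs in the atom of $t_j$ only if $t$ is a subtree of $t_j$, which forces $t_j=t$. So these nulls are fresh, and a rule step applies. The bound on the number of steps follows. □

*Proof of Lemma 13(1).* Consider certificates for the strata up to $i+1$. A step involves at most $k$ constants, for some $k$ depending only on $\Pi$. Its validity depends only on their equalities and on multiplicities in strata up to $i$.

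Choose $n$ large enough for Lemma 16 and for the tests in the pull-backs of $\Phi$. For an $n$-embedding $h$ and almost all $\bar T$, tuples related by $\sim_h$ have equal multiplicities in strata up to $i$.

The *form* of an item is the item with its constants erased. Extend $\sim_h$ to items of the same form, through their tuples of constants. By Lemma 16, if $I\sim_h I^*$, every step with conclusion $I$ can be *transferred* to a step with conclusion $I^*$ and $\sim_h$-related premises.

Label an item by its form, the shape of its constants, and the $n$-type of their support. The number $K$ of labels is independent of $\mathbf A$ and $\bar T$.

Given $\mathbf A$, apply Lemma 11 to each of the finitely many pairs of possible supports with equal $n$-types. For almost all $\bar T$, transfer is possible along all the resulting embeddings. Fix such a $\bar T$.

Suppose that a certificate of a ground atom $G$ contains an item $I$ and, strictly below it, an item $I'$ with the same label. Let $\bar a$ and $\bar b$ be their supports, and take the corresponding $\mathbf B$ and $h_j$. Since $h_j(\bar b)=h_{j+1}(\bar a)$,
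$$I'\sim_{h_j}I^*\iff I\sim_{h_{j+1}}I^*\qquad\text{for every item }I^*.$$
Fix $G^*$ with $G\sim_{h_0}G^*$. Working downwards, transfer the part of the certificate outside the subtree of $I$ along $h_0$. Then transfer the part between $I$ and $I'$, with its side branches, along $h_0,h_1,\dots,h_{s-1}$ in turn. Finally transfer the subtree of $I'$ along $h_{s-1}$.

For every $s$, this gives a certificate of $G^*$ over $F_{\bar T}(\mathbf B)$ with at least $s$ steps. By Lemma 17, $G^*$ has infinitely many derivations, contradicting universal finiteness.

Hence no branch repeats a label, and certificates of ground atoms have at most $2^K$ steps. By Lemma 17, we may take $H=2^K$. □

*Proof of Lemma 13(2).* Since $\Phi$ is equalized, the multiplicities in strata up to $i$ come from a list of numbers that depends only on $\bar T$. Its length is bounded independently of $\bar T$. By Lagrange interpolation, the number of leaves of a ground atom is a polynomial of bounded degree in these multiplicities, with coefficients depending only on $\bar T$. The same holds for the truth value of a negated atom.

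A derivation of $R(\bar c)$ is determined by its tree of rules and by its leaves. By part (1), only finitely many trees of rules occur. Fix one. Fix also the equalities among $\bar c$ and the constants at the leaves, and which leaves are identical. These data determine all equalities between subderivations, and hence between nulls. So they determine whether the tree derives $R(\bar c)$, apart from the truth of its negated atoms.

For given constants, the number of choices of leaves is a product of falling factorials of leaf counts. Multiply it by the indicators of the negated atoms and of the chosen equalities and inequalities, and sum over the constants at the leaves. Since $\mathcal R$ is closed under products and summation, the result is a linear combination of a fixed finite set of counting functions. Its coefficients depend only on $\bar T$. □

## C Proofs for Section 6

*Proof of Theorem 14.* We treat tids as constants, which includes the opaque convention as a special case. Let $D_{m,n}$ contain $m$ copies of one tuple $\bar a$ in $R_1$ and $n$ copies in $R_2$. The tids come in two sorts and are not constants of $\Sigma$. Let $C_{m,n}$ be the chase. Name the null created for $z$ by rule $\rho$ and substitution $\theta$ by the term $z_\rho(\theta)$. Then sort-preserving permutations of the tids act on $C_{m,n}$.

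The *kind* of a ground atom is that atom up to sort-preserving renaming of tids. There are finitely many kinds. We claim that there is an $s$ such that, for $m,n\ge s$, the truth of a ground atom over $D_{m,n}$ depends only on its kind.

Suppose that this holds below some stratum. Enlarging $m$ and $n$ beyond the current threshold then preserves all negative literals used up to that stratum, and hence all atoms derived there. Raise $s$ until every kind that is ever true beyond the old threshold is true at $(s,s)$. The claim follows by induction, and it gives
$$C_{m,n}\subseteq C_{m',n'}\qquad(s\le m\le m',\ s\le n\le n').\tag{5}$$

**Part 1.** A program for $\ominus$ has an answer on $D_{s+1,s}$ and none on $D_{s+1,s+1}$. This contradicts (5).

**Part 2.** Suppose that $\Sigma$ represents $\cap_{mb}$, and let $m,n\ge s$. If an answer term contains a tid of the first sort, it persists in $C_{m',n}$ for $m'>\max(m,n)$. By symmetry, there are then at least $m'>n$ answers, which is impossible. The second sort is analogous. So all answer terms are *tid-free*. This excludes programs whose answers carry input tids.

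In the other two cases we show that, for large enough $s$, every tid-free answer in $C_{m,n}$ lies in $C_{s,s}$. This gives the contradiction $\min(m,n)\le s$ for all $m,n\ge s$.

If tids are opaque, negated atoms contain none. Every sort-preserving map of tids therefore sends $C_{m,n}$ into $C_{s,s}$, and it fixes tid-free terms.

Let $\Sigma$ be warded. Let $k\ge1$ bound its body lengths, and take $s$ at least $3k$ times the maximal arity. Consider a list of at most $k$ atoms of $C_{m,n}$, and a sort-preserving injection $\pi$ from the tids among its arguments to the tids of $D_{s,s}$. We show that $\pi$ extends to a map of all its arguments that fixes tid-free terms and sends the list into $C_{s,s}$.

Well-order the chase by order of creation, and use induction on the latest atom $G$ of the list. The statement is clear for lists of database facts. Otherwise, let $G$ be first created by $(\rho,\theta)$. Form one list by replacing $G$ with the image of the ward, or deleting $G$ if the ward is $\top$. Form a second list from the images of the side atoms. Extend $\pi$ injectively to the tids of both lists, and apply the induction hypothesis to each.

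The side atoms share only harmless variables with the ward, so the two resulting maps define a substitution $\theta'$ for the body of $\rho$. Its negated atoms have the same kinds as under $\theta$. Hence $(\rho,\theta')$ applies in $C_{s,s}$.

Extend the first map by $z_\rho(\theta)\mapsto z_\rho(\theta')$. These nulls occur in no earlier atom, so the extension is consistent. If $z_\rho(\theta)$ is tid-free, then $\theta'=\theta$. This completes the induction. Applying the statement to a single answer atom finishes the proof. □
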